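# Sharp limits for counting Gaussian mixture components via centered singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qing (2026) estimates the number $K$ of components of a Gaussian mixture from the singular values of the centered $p\times n$ data matrix, allowing $K$ to be as large as $\min(p,n)$. We determine exactly how far the separation condition of that paper can be relaxed for any estimator based on these singular values. Its noise factor, about $2(\sqrt p+\sqrt n)$, can be replaced by $\sqrt s\,(pn)^{1/4}$ for every $s>s_*$ and for no $s<s_*$. The constant $s_*$ is explicit. It equals $3$ for square data and $2$ for very tall or very wide data, whereas the classical threshold for boundedly many components is $1$. Below $s_*$, every such estimator misses $K$ by a power of $\min(p,n)$, with worst-case probability tending to one. The same constant is the minimax threshold, over all estimators, for recovering a rank proportional to the dimension from a matrix in Gaussian noise.

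## 1 Introduction

Counting large singular values is among the cheapest ways to count groups in unlabelled data. Qing [1] proved that it is consistent for the isotropic Gaussian mixture model when

$$
\Delta\ \ge\ \kappa\sqrt{\frac{2K}{\beta n}}\cdot 2\big(\sqrt p+\sqrt n+t_n\big). \tag{1}
$$

Here $\Delta$ is the smallest distance between centres, $\kappa$ is the condition number of the centre matrix, $\beta$ measures balance, and $t_n\to\infty$ slowly. An unusual feature of this guarantee is that it covers every $K\le\min(p,n)$. Whether (1) is necessary is posed in [1] as an open problem.

For signals of bounded rank, the limits of the spectrum are well understood. A signal singular value produces an outlier when its square exceeds $\sqrt{pn}$. This is the Baik–Ben Arous–Péché (BBP) transition [2, 8]. Below it, the spectra of spiked models are contiguous to pure noise [3, 4], and only weak inference about the rank is possible [5].

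For rank proportional to the dimension, the idea of counting signals at a spectral gap goes back to Silverstein and Combettes [6]. For bounded signals and $p\asymp n$, Dozier and Silverstein [7] characterised the limiting gaps. Loubaton and Vallet [8] and Capitaine [9] showed that a gap splits the singular values exactly as it splits those of the signal. These results give no lower bound: once the gap closes, finer statistics of the spectrum might still reveal the rank. I know of no earlier result that excludes this. The minimax results of Gassiat and Naulet [10] on the order of a mixture concern a different regime, $\sqrt K\Delta\le1$, where the sample size must be exponential in $K$.

This paper shows that the gap is necessary. The contributions are as follows.

- **A sharp lower bound above the BBP transition.** Below an explicit constant $s_*\in(1,3]$, no function of the centered singular values recovers $K$, even to within a small power of $\min(p,n)$. This is the main result.
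- **A matching estimator.** Above $s_*$, a data-driven threshold recovers $K$ exactly. The guarantee is uniform, allows arbitrarily large signals, and covers all aspect ratios.
- **Contiguity at proportional rank.** For signals whose nonzero singular values are equal, the spectra at ranks $r$ and $r+1$ are mutually contiguous until the gap opens.

The lower bound for mixtures concerns estimators based on the spectrum. Procedures that search over partitions use more information and can beat spectral thresholds on related tasks [11, 12]. The lower bound for the rank of a matrix holds for all estimators.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the results. Section 5 concludes, and the proofs are in the appendix.

**Notation.** We write $\sigma_i(A)$ for the $i$-th largest singular value, $[m]=\{1,\dots,m\}$, and $\mathbb C^+$ for the upper half-plane. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Constants $C$ do not depend on $n$ and may change between lines.

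## 2 Gaussian mixture model

As in [1], we observe $X=MZ^\top+E\in\mathbb R^{p\times n}$. The centre matrix $M=[\mu_1,\dots,\mu_K]$ has full column rank, $Z$ is a deterministic membership matrix with cluster sizes $n_k\ge1$, and $E$ has independent $\mathcal N(0,1)$ entries. Put

$$
\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|,\qquad \kappa=\frac{\sigma_1(M)}{\sigma_K(M)},\qquad \beta=\frac Kn\min_k n_k .
$$

Let $H=I_n-\mathbf 1\mathbf 1^\top/n$. An estimator is *spectral* if it is a possibly randomised function of the singular values of $XH$.

Set $d=\min(p,n-1)$, $N=\max(p,n-1)$ and $\nu=\sqrt{dN}$. Let $K_{\max}\le\min(p,n)$ bound the number of components. Throughout,

$$
d\to\infty,\qquad c_n=\sqrt{d/N}\to c\in[0,1],\qquad K_{\max}/d\to\bar\rho\in(0,1].
$$

The range of $K$ allowed in [1] corresponds to $\bar\rho=1$. Let $\mathcal G(s)$ consist of the mixtures with $K\le K_{\max}$ for which either $K=1$ or

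$$
\Delta\ \ge\ \kappa\sqrt{\frac{2K}{\beta n}}\cdot\sqrt{s\nu}. \tag{2}
$$

Condition (1) corresponds to a value $s\ge16$, which diverges when $c=0$.

After expressing $XH$ in an orthonormal basis of $\mathbf 1^\perp$, and transposing if necessary, its nonzero singular values are those of

$$
Y=\Theta+W\in\mathbb R^{d\times N}, \tag{3}
$$

where $W$ is standard Gaussian and $\Theta$ has rank $K-1$. Write $x_j=\sigma_j^2(\Theta)/\nu$. Let $\mathcal M(s)$ be the set of matrices of rank at most $K_{\max}-1$ whose nonzero $x_j$ are all at least $s$.

Lemma 1 of [1] states that $\sigma_{K-1}(MZ^\top H)\ge(\Delta/\kappa)\sqrt{\beta n/(2K)}$ for $K\ge2$. Hence every mixture in $\mathcal G(s)$ has $\Theta\in\mathcal M(s)$.

## 3 Gap-located singular value thresholding algorithm

A signal of proportional rank displaces the noise singular values, so the threshold should depend on the data. Define

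$$
y_i=\frac{\sigma_i^2(Y)-(N-d)}{\nu},\qquad \hat g(y)=\frac1d\sum_{i=1}^d\frac1{y-y_i},
$$

$$
\hat\omega(y)=y\big(1-c_n\hat g(y)\big)^2-(1-c_n^2)\,\hat g(y)\big(1-c_n\hat g(y)\big).
$$

Up to rescaling, $\hat\omega$ is the empirical version of the map in [7, 9] that sends gaps of the observed spectrum to gaps of the signal spectrum. We choose a level $w$ in the signal gap $(0,s)$ and look for its preimage.

**Algorithm 1 (gap-located thresholding).**

*Input:* data $X$ and a level $w>0$.

1. Center the data and compute $y_1,\dots,y_d$.
2. Find the real solutions of $\hat\omega(y)=w$. If there are none, return $1$.
3. Let $\hat y$ be a solution minimising $|y|+\max_i|y-y_i|^{-1}$.
4. Return $\hat K=1+\#\{i:y_i>\hat y\}$.

The algorithm needs one singular value decomposition and the real roots of one polynomial of degree at most $2d+1$.

## 4 Theoretical analysis

For $\rho\in[0,1]$ and $0<w<s$, define

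$$
t=\frac{c\rho s}{(s-w)^2},\qquad a=\frac{\rho}{(s-w)^2}+\frac{1-\rho}{w^2},\qquad b=\frac{c^2\rho w^2}{(s-w)^2}+1-c^2\rho, \tag{4}
$$

and put $\Lambda_\rho(w,s)=t+\sqrt{ab}$. Note that $\Lambda_\rho(us,s)=\Lambda_\rho(u,1)/s$. The thresholds are

$$
s(c,\rho)=\inf_{0<u<1}\Lambda_\rho(u,1),\qquad s_*=\max_{0\le\rho\le\bar\rho}s(c,\rho).
$$

**Lemma 1.**

- (a) $s_*=\inf_u\max_{\rho\le\bar\rho}\Lambda_\rho(u,1)=\sup_{0<\rho<\bar\rho}s(c,\rho)$.
- (b) $\Lambda_\rho(1/3,1)\le3$ for all $c$ and $\rho$, and $1<s_*\le3$.
- (c) If $c=1$ and $\bar\rho\ge4/9$, then $s_*=3$.
- (d) $s(0,\rho)=\big(\rho^{1/3}+(1-\rho)^{1/3}\big)^{3/2}$. Thus $s_*=2$ if $c=0$ and $\bar\rho\ge1/2$.

The main result says that (2) cannot be relaxed beyond $s_*$.

**Theorem 1.** *Let $0<s<s_*$. There is $\alpha>0$ such that the following hold.*

- *For the mixture model,*
$$
\sup_{\hat K\ \mathrm{spectral}}\ \inf_{\mathcal G(s)}\ \mathbb P\big(|\hat K-K|\le d^\alpha\big)\to0 .
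$$
- *For the matrix model (3), with the supremum taken over all estimators,*
$$
\sup_{\hat r}\ \inf_{\Theta\in\mathcal M(s)}\ \mathbb P\big(|\hat r-\operatorname{rank}\Theta|\le d^\alpha\big)\to0 .
$$

*Given any fixed $\kappa_0>1$ and any integers $m=m_n\in[1,n/K_{\max}]$, the first statement remains true, for some $\alpha>0$, on the subclass with $\kappa\le\kappa_0$ and $\min_kn_k=m$.*

Above $s_*$ the error drops to zero.

**Theorem 2.** *Let $s>s_*$. Choose $u\in(0,1)$ with $\max_{\rho\le\bar\rho}\Lambda_\rho(u,1)<s$, and run Algorithm 1 with $w=us$. Then*

$$
\inf_{\mathcal G(s)}\mathbb P(\hat K=K)\to1 .
$$

*In model (3), $\hat K-1$ likewise recovers the rank uniformly over $\mathcal M(s)$.*

By Lemma 1(b), if $s>3$ then $w=s/3$ works for every aspect ratio and needs no information about $K$. With $K$ unrestricted, the squared noise factors compare as follows, to first order.

| Regime | Required in [1] | Sharp value $s_*\nu$ | BBP value |
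|---|---|---|---|
| $p\sim n$ | $16n$ | $3n$ | $n$ |
| $p\ll n$ or $p\gg n$ | $4\max(p,n)$ | $2\sqrt{pn}$ | $\sqrt{pn}$ |

This bears on the question in [1] in two ways. When $p/n\to0$ or $\infty$, condition (1) is not necessary even up to a constant. When $p\asymp n$, it has the right order for spectral estimators, and $s_*$ gives the best constant.

### 4.1 Why a spectral gap is necessary: a two-point example and discussion

The same transition appears when only two ranks are possible and the signal strength is known.

**Theorem 3.** *Fix $s>0$. Let $Q_r$ be the law of the singular values of $Y$ when $r$ of the $x_j$ equal $s$ and the others vanish. Suppose $r/d\to\rho\in(0,1)$.*

- *If $s<s(c,\rho)$, then $Q_r$ and $Q_{r+1}$ are mutually contiguous.*
- *If $s>s(c,\rho)$, then their total variation distance tends to $1$.*

For example, take $p=n$, $r\sim4n/9$, and squared signal singular values equal to $2.9n$. Any one of these directions, on its own, would produce a clear outlier. Yet no test based on the spectrum can consistently decide whether there are $r$ or $r+1$ of them.

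**Remark 1.** The lower bound does not compute a likelihood ratio. It shows that the derivative of the mean of any spectral statistic with respect to one $x_j$ is close to a bounded holomorphic function of $x_j$, on a neighbourhood of $[0,s]$. The effect of moving $x_j$ from $0$ to $s$ can then be cancelled by slightly moving other values near $s$. Sums over cycles, which drive the first step, were used for likelihood ratios at bounded rank by Banerjee and Ma [13]. The cancellation is in the spirit of moment matching [14]. The upper bound uses the method of random characteristics, as in von Soosten and Warzel [15].

## 5 Conclusion

Allowing the number of components to be proportional to $\min(p,n)$ has an exact price for spectral estimators. It multiplies the BBP value of the squared separation by $s_*\in(1,3]$, and across this threshold the minimax error jumps from zero to a power of the dimension. The best exponent $\alpha$, the behaviour at $s=s_*$, and the case of unknown noise variance are not determined here.

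## Appendix A Technical proofs

### A.1 Proof of Lemma 1

(a) The function $\Lambda_\rho(u,1)$ is concave in $\rho$, being a linear function plus a geometric mean of affine functions. It is convex in $\log u$, because $u^{\pm2}$ and $(1-u)^{-2}$ are log-convex in $\log u$, and sums, products and square roots preserve log-convexity. Sion's minimax theorem gives the first equality. The second holds because $s(c,\cdot)$ is concave and nonnegative.

(d) Elementary minimisation gives $\min_u\{\rho(1-u)^{-2}+(1-\rho)u^{-2}\}=(\rho^{1/3}+(1-\rho)^{1/3})^3$. This is largest at $\rho=1/2$.

(b) With $\xi=3\rho/4$, the Cauchy–Schwarz inequality gives

$$
\Lambda_\rho(1/3,1)=3\Big(c\xi+\sqrt{(1-\xi)(1-c^2\xi)}\Big)\le3 .
$$

Since $b\ge1-\rho$, we also have $s(c,\rho)\ge\sqrt{1-\rho}\,s(0,\rho)$, which exceeds $1$ for small $\rho>0$.

(c) For $c=1$, we have $\Lambda_\rho(u,1)=\rho(1+u)/(1-u)^2+(1-\rho)/u$, which is convex in $u$. For $\rho=4/9$ its derivative vanishes at $u=1/3$, where its value is $3$. ∎

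### A.2 Two lemmas on spectral statistics

Call $f$ *invariant* if $f(O_1AO_2)=f(A)$ for all orthogonal $O_1,O_2$. By invariance of the noise we may take $\Theta$ diagonal, with $\Theta_{jj}=\sqrt{\nu x_j}$ in any order. Set $x_j=0$ for $d<j\le N$. Write $\operatorname{sd}(f)$ for the standard deviation of $f(\Theta+W)$.

Let $f$ be an invariant polynomial. Then so is $F(A)=\mathbb Ef(A+W)$. On diagonal matrices $F$ is symmetric and even in each entry. Hence $F=F_0(\pi_1,\dots,\pi_d)$ for a polynomial $F_0$, where $\pi_i(A)=\operatorname{tr}(AA^\top/\nu)^i$. Define

$$
h(x)=\sum_{i=1}^d(\partial_iF_0)(\pi(\Theta))\,x^i,\qquad \psi=h',\qquad \mathcal L(\phi)=\frac1{2\pi i}\oint\psi(x)\phi(x)\,dx,
$$

where the contour is a large circle. At $\Theta$ we have

$$
\frac{\partial F}{\partial x_j}=\psi(x_j)=\mathcal L\Big(\frac1{x-x_j}\Big),\qquad j\le d. \tag{5}
$$

A *cycle* of length $k\ge2$ consists of distinct indices $j_1,\dots,j_k\in[N]$ and matrix positions $e_1,\dots,e_k\in[d]\times[N]$. Each $e_l$ is $(j_l,j_{l+1})$ or $(j_{l+1},j_l)$, with subscripts read cyclically. Every index occurs in two positions. It has type $\mathsf A$ if it is the row index in both, type $\mathsf B$ if it is the column index in both, and type $\mathsf T$ otherwise. Give an index $j$ of these types the respective factor

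$$
\frac1{\nu(x-x_j)},\qquad \frac{x}{x-x_j},\qquad \frac{\sqrt{x_j/\nu}}{x-x_j}.
$$

Let $R_\gamma(x)$ be the product of the factors in the cycle $\gamma$.

**Lemma 2.** *For each $k\ge2$, the sum over cycles of length $k$ satisfies $\sum_\gamma\mathcal L(R_\gamma)^2\le k\operatorname{sd}(f)^2$.*

*Proof.* **Step 1. Reduction to a trace.** For any nonempty proper subfamily of $e_1,\dots,e_k$, some index $j$ occurs in exactly one of its members. Changing the signs of column $j$ and, if $j\le d$, row $j$ fixes $\Theta$ and reverses exactly one of the selected directions. So the corresponding mixed derivative of each $\pi_i$ vanishes at $\Theta$.

By the chain rule, $\partial_{e_1}\cdots\partial_{e_k}F(\Theta)$ therefore equals the same derivative of

$$
\operatorname{tr}h(AA^\top/\nu)=-\mathcal L\Big(\log\det\big(I-AA^\top/(\nu x)\big)\Big).
$$

**Step 2. Computing the derivative.** Up to a factor independent of $A$, this determinant is that of $\begin{pmatrix}\nu xI_d&-A\\-A^\top&I_N\end{pmatrix}$. At $A=\Theta$, the inverse $\mathcal R$ of this matrix splits into the blocks

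$$
\frac1{\nu(x-x_j)}\begin{pmatrix}1&\sqrt{\nu x_j}\\ \sqrt{\nu x_j}&\nu x\end{pmatrix}\quad(j\le d),
$$

and the scalar $1$ for each $j>d$. Their entries are the factors above.

Let $\mathcal E$ be the symmetric matrix with zero diagonal blocks and upper right block $A-\Theta$. The term of degree $k$ in $-\log\det$ is $k^{-1}\operatorname{tr}(\mathcal R\mathcal E)^k$. Exactly $2k$ closed walks use each $e_l$ once, one for each starting point and direction, and each has weight $R_\gamma$. Thus

$$
\partial_{e_1}\cdots\partial_{e_k}F(\Theta)=2\mathcal L(R_\gamma).
$$

**Step 3. Summation.** The Hermite expansion gives

$$
\operatorname{sd}(f)^2=\sum_{\mathbf i\ne0}\frac{(\partial^{\mathbf i}F(\Theta))^2}{\mathbf i!}.
$$

The multi-index of a cycle has $\mathbf i!\le2$ and arises from at most $2k$ cycles. The claim follows. ∎

**Lemma 3.** *Fix $\rho\in(0,1)$ and $0<s<s(c,\rho)$. Partition $[d]$ into $I_0,I_1,I_2$ with $|I_1|/d\to\rho$ and $|I_2|/d\to0$. Suppose $x_j=0$ on $I_0$ and $x_j=s$ on $I_1$. There are $\delta,C>0$, depending only on $(c,\rho,s)$, such that the following holds for all large $n$.*

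*For any values $(x_j)_{j\in I_2}$ and any invariant polynomial $f$, there is a holomorphic function $\Psi$ on $\mathcal D=(-\delta,s+\delta)+i(-\delta,\delta)$ with $|\Psi|\le C\operatorname{sd}(f)$ and*

$$
|\psi(x_j)-\Psi(x_j)|\le\operatorname{sd}(f)/d\qquad\text{whenever } j\in I_2\text{ and }x_j\in\mathcal D .
$$

*Proof.* We may assume $\operatorname{sd}(f)=1$.

**Step 1. Encoding cycles by words.** Use five letters, each with a function and a weight.

| Letter | $\mathsf T$ | $\mathsf A_0$ | $\mathsf A_1$ | $\mathsf B_0$ | $\mathsf B_1$ |
|---|---|---|---|---|---|
| Function | $\frac1{x-s}$ | $\frac1x$ | $\frac1{x-s}$ | $1$ | $\frac x{x-s}$ |
| Weight | $c\rho s$ | $1-\rho$ | $\rho$ | $1-c^2\rho$ | $c^2\rho$ |

A *word* is a string that has the pattern $(\mathsf{AB})^l$, $l\ge0$, once its $\mathsf T$'s are deleted. Its function and weight are the products over its letters. A concatenation of words is a word.

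A word is realised as a cycle by choosing distinct indices for its letters. We use $I_1$ for $\mathsf T,\mathsf A_1,\mathsf B_1$, the set $I_0$ for $\mathsf A_0$, and $I_0\cup\{d+1,\dots,N\}$ for $\mathsf B_0$. Make $j_1$ the row index of $e_k$. The types then determine all positions, and the pattern ensures that the cycle closes.

For such a cycle, $R_\gamma$ is a constant times the function of the word. The square of this constant has a factor $c_ns/d$ for each $\mathsf T$, $1/d$ for each $\mathsf A$, and $1/N$ for each $\mathsf B$. For lengths $k\le\sqrt d$, the factor of a letter times the number of indices still available converges uniformly to its weight.

Fix $\eta>0$. Suppose a family of words of length $k\in[2,\sqrt d]$ has common function $\phi$ and total weight $\Pi$. For large $n$, Lemma 2 gives

$$
(1-\eta)^k\,\Pi\,\mathcal L(\phi)^2\le k,\qquad (1-\eta)^k\,\Pi\,\mathcal L\Big(\frac{\phi}{x-x_j}\Big)^2\le Ckd\quad(j\in I_2). \tag{6}
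$$

For the second bound, append to each word the fixed index $j$, with type $\mathsf A$, followed by $\mathsf B_0$.

**Step 2. A family adapted to each point.** Let $w_0\in(0,s)$, and evaluate $t,a,b$ in (4) at $w_0$. Summing weight times squared function over all words of even length $k$ gives

$$
\left[\begin{pmatrix}t&a\\ b&t\end{pmatrix}^k\right]_{11}=\frac{(t+\sqrt{ab})^k+(t-\sqrt{ab})^k}{2}\ \ge\ \frac12\Lambda_\rho(w_0,s)^k .
$$

These words have at most $(2k+1)(k+1)$ distinct functions. Moreover $\Lambda_\rho(w_0,s)>1$, because $s<s(c,\rho)$. Hence, for some $k$, one family satisfies $\Pi\phi(w_0)^2>1$.

At $w_0=0$ use the single word $\mathsf A_0\mathsf B_0$, and at $w_0=s$ use $\mathsf A_1\mathsf B_0$. In every case, $1/\phi$ is holomorphic and $|1/\phi|^2<\Pi$ on a small closed disc $\mathcal U$ about $w_0$. Discs about interior points are chosen to avoid $0$ and $s$.

Cover $[0,s]$ by the interiors of finitely many such discs. Then fix $\eta>0$ and $q<1$ such that, on each disc,

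$$
|1/\phi|^2\le q^2(1-\eta)^k\,\Pi . \tag{7}
$$

**Step 3. Local expansions.** Let $L=\lfloor d^{1/3}\rfloor$. For $w\in\mathcal U$, put

$$
z(x)=\frac{\phi(x)}{\phi(w)},\qquad Q(x)=\frac{1-z(x)}{x-w},\qquad \psi_{\mathcal U}(w)=\sum_{l=0}^{L-1}\mathcal L(Qz^l)=\mathcal L\Big(\frac{1-z^L}{x-w}\Big).
$$

The function $Q$ vanishes at infinity and has poles only at $0$ and $s$. It is thus a combination of $x^{-i}$ and $(x-s)^{-i}$, $1\le i\le k$, with coefficients holomorphic and bounded in $w$. These are the functions of the words $(\mathsf A_0\mathsf B_0)^i$ and $(\mathsf A_1\mathsf B_0)^i$, which have positive weight.

Let $\mathcal U'$ be any disc of the cover containing $w$, possibly $\mathcal U$ itself, with corresponding $z'$ and $Q'$. Concatenating families multiplies their functions and their total weights. So (6) and (7) give

$$
|\mathcal L(Qz^lz'^{\,l'})|\le C\sqrt{1+l+l'}\;q^{l+l'},\qquad 0\le l,l'\le L .
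$$

Consequently $\psi_{\mathcal U}$ is holomorphic and bounded by $C$. On overlaps,

$$
\psi_{\mathcal U}(w)-\psi_{\mathcal U'}(w)=\sum_{l<L}\mathcal L\big(Qz^lz'^{\,L}-Q'z'^{\,l}z^L\big)=O(\sqrt L\,q^L). \tag{8}
$$

If $w=x_j$ with $j\in I_2$, then (5) and the second bound in (6) give

$$
\psi(w)-\psi_{\mathcal U}(w)=\mathcal L\Big(\frac{z^L}{x-x_j}\Big)=O(\sqrt{Ld}\,q^L). \tag{9}
$$

**Step 4. Gluing.** Choose $\delta$ so small that the $10\delta$-neighbourhood of each point of $\mathcal D'=[-2\delta,s+2\delta]+i[-2\delta,2\delta]$ lies in a single disc. On $\partial\mathcal D'$, let $\tilde\psi$ equal $\psi_{\mathcal U}$ for the first disc containing the point. Define

$$
\Psi(w)=\frac1{2\pi i}\oint_{\partial\mathcal D'}\frac{\tilde\psi(\xi)}{\xi-w}\,d\xi .
$$

This function is holomorphic and bounded by $C$ on $\mathcal D$.

Given a real $w\in\mathcal D$, cut $\mathcal D'$ along the lines $\operatorname{Re}\xi\in w+\delta+2\delta\mathbb Z$. There are boundedly many pieces, and each lies in one disc. Apply Cauchy's formula to the local function on each piece and add the results. By (8), the integrals along the cuts cancel up to $O(\sqrt L\,q^L)$, and the outer integrals give $\Psi(w)$ with the same accuracy.

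Thus $\Psi(w)=\psi_{\mathcal U}(w)+O(\sqrt L\,q^L)$ for a disc $\mathcal U$ containing $w$. Together with (9), this proves the lemma. ∎

### A.3 Proof of Theorem 1

By Lemma 1(a), choose $\rho\in(0,\bar\rho)$ and $s'$ with $s<s'<s(c,\rho)$. Choose $\epsilon\in(0,1)$ with

$$
(1-\epsilon)^2s'\ge(1+\epsilon)s,\qquad \frac{1+\epsilon}{1-\epsilon}\le\kappa_0^2 . \tag{10}
$$

We use Lemma 3 at level $s'$.

**Step 1. Extrapolation.** Let $\varphi$ map $\mathcal D$ conformally onto the unit disc, with $\varphi(s')=0$ and $\varphi'(s')>0$. By symmetry, $\varphi$ is real and increasing on $\mathcal D\cap\mathbb R$. So $\varphi([0,s'])=[-q,0]$ for some $q<1$.

Choose $\eta>0$ with $q+\eta<1-\eta$ and $\varphi^{-1}(\eta)<(1+\epsilon)s'$. Set

$$
D=\Big\lfloor\frac{\log d}{8\log(2e/\eta)}\Big\rfloor,\qquad w_l=\varphi^{-1}(\eta l/D),\quad 0\le l\le D .
$$

Let $\ell_l(w)$ be the Lagrange basis polynomial for the nodes $\eta l/D$, evaluated at $\varphi(w)$. For $w\in[0,s']$,

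$$
\sum_l|\ell_l(w)|\le\sum_l\frac{(D/\eta)^D}{l!\,(D-l)!}\le(2e/\eta)^D\le d^{1/8}. \tag{11}
$$

Hermite's remainder formula on the unit disc gives, for some $\gamma>0$ and every bounded holomorphic $\Psi$ on $\mathcal D$,

$$
\Big|\Psi(w)-\sum_l\ell_l(w)\Psi(w_l)\Big|\le\frac{\sup|\Psi|}{1-q}\Big(\frac{q+\eta}{1-\eta}\Big)^{D+1}\le Cd^{-\gamma}\sup|\Psi| . \tag{12}
$$

**Step 2. A path that raises the rank.** Put $\alpha=\min(\gamma/4,1/20)$, $J=\lfloor d^{2\alpha}\rfloor$ and $R=\lfloor\sqrt d\rfloor$. Take $|I_1|=\lfloor\rho d\rfloor$. The set $I_2$ consists of:

- $J$ indices with initial value $0$;
- $R$ indices with initial value $w_l$, for each $l$;
- one index with a fixed value $x_*\ge s'$, chosen in Step 4.

Move the first $J$ values from $0$ to $s'$, one at a time and at unit speed. When the moving value is at $w$, let each value in the $l$-th group move with velocity $-\ell_l(w)/R$.

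By (11), the current value $\tilde w_l$ of that group always satisfies $|\tilde w_l-w_l|\le CJd^{-3/8}\to0$. Let $\Theta^{(i)}$ be the matrix after $i$ complete moves. Its rank is $r_0+i$, where $r_0/d\to\rho$. For large $n$, its nonzero values other than $x_*$ lie in $[(1-\epsilon)s',(1+\epsilon)s']$. Hence $\Theta^{(i)}\in\mathcal M(s)$.

**Step 3. The spectra are indistinguishable.** For an invariant polynomial $f$, equation (5) shows that the derivative of $\mathbb Ef(\Theta+W)$ along the path is

$$
\psi(w)-\sum_l\ell_l(w)\psi(\tilde w_l).
$$

Replace $\psi$ by $\Psi$ using Lemma 3, and replace $\tilde w_l$ by $w_l$ using Cauchy's estimate for $\Psi'$. For $w>0$, the same derivative can be written using the Gaussian score. From (11) and (12) we obtain

$$
\big|\mathbb E[f(\Theta+W)\langle\dot\Theta,W\rangle]\big|\le C\big(d^{-\gamma}+d^{-7/8}+Jd^{-1/4}\big)\operatorname{sd}(f). \tag{13}
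$$

This extends to every square-integrable invariant $f$. Indeed, for independent Haar matrices $O_1,O_2$, the law of $O_1(\Theta+W)O_2$ has exponential moments, so polynomials are dense in its $L^2$ space. Averaging over the group is a contraction that fixes $f$ and sends polynomials to invariant polynomials. On invariant functions, this $L^2$ norm agrees with the one under $\Theta+W$.

Apply (13) to indicators of invariant events, and integrate along the path, whose length is $Js'$. The laws of the singular values under $\Theta^{(0)},\dots,\Theta^{(J)}$ are then within total variation distance

$$
\varepsilon_n=CJ\big(d^{-\gamma}+d^{-7/8}+Jd^{-1/4}\big)\to0
$$

of one another.

A given estimate is within $d^\alpha$ of at most $2d^\alpha+1$ of the $J+1$ ranks. So every spectral estimator has, under some $\Theta^{(i)}$, success probability at most

$$
\frac{2d^\alpha+1}{J+1}+\varepsilon_n\to0 .
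$$

For an arbitrary estimator $\hat r$, the randomised estimator $\hat r(O_1YO_2)$ is spectral. Its success probability is the average of that of $\hat r$ over the orbit of $\Theta^{(i)}$, and this orbit lies in $\mathcal M(s)$. This proves the second statement.

**Step 4. Realisation by mixtures.** Let $K=r_0+i+1$, which is at most $K_{\max}\le p$ for large $n$. Take $K-1$ clusters of size $m$ and one of size $n_K=n-(K-1)m$. Since $\rho<\bar\rho$, the ratio $n_K/n$ is bounded away from zero, and $n_K\ge m$.

Choose $M_1=[\mu_1,\dots,\mu_{K-1}]$ so that $(m/\nu)M_1^\top M_1$ has eigenvector $\mathbf 1$ with eigenvalue $s'$. On $\mathbf 1^\perp$, let its eigenvalues be the $K-2$ nonzero values of $\Theta^{(i)}$ other than $x_*$. Take $\mu_K$ orthogonal to these centres, with $\|\mu_K\|^2=\theta s'\nu/m$.

With $\bar\mu=M_1\mathbf 1/(K-1)$, we have

$$
MZ^\top HZM^\top=mM_1\Big(I-\frac{\mathbf 1\mathbf 1^\top}{K-1}\Big)M_1^\top+\frac{(K-1)m\,n_K}{n}(\mu_K-\bar\mu)(\mu_K-\bar\mu)^\top .
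$$

The two terms have orthogonal ranges. The first supplies the prescribed $K-2$ values. The second supplies the value

$$
s'\,\frac{n_K}{n}\,\big((K-1)\theta+1\big).
$$

Define $x_*$ to be this value when $i=0$ and $\theta=1$. Since $J=o(d)$, the same $x_*$ is obtained for every $i\le J$ with some $\theta=1+o(1)$.

All eigenvalues of $(m/\nu)M^\top M$ now lie in $[(1-\epsilon)s',(1+\epsilon)s']$. Therefore

$$
\kappa^2\le\frac{1+\epsilon}{1-\epsilon},\qquad \Delta^2\ge\frac{2(1-\epsilon)s'\nu}{m}.
$$

As $m=\beta n/K$, the inequalities (10) give both (2) and $\kappa\le\kappa_0$. Step 3 applies to these mixtures and proves the remaining statements. ∎

### A.4 Proof of Theorem 2

In this subsection, $t,a,b,\Lambda$ are evaluated with $c_n$ in place of $c$ and with $\rho=r/d$, where $r=\operatorname{rank}\Theta$. Define

$$
g(w)=\frac1d\sum_{j\le d}\frac1{w-x_j},\qquad \Phi_n(w)=w(1+c_ng(w))^2+(1-c_n^2)g(w).
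$$

**Lemma 4.** *Fix $0<w<s$ and $\eta\in(0,1)$. Suppose the nonzero $x_j$ are at least $s$ and $\Lambda(w,s)\le1-\eta$. Then $\Phi_n'(w)\ge\eta^2$. Moreover, with probability tending to one uniformly in $\Theta$, there is a real $y\notin\{y_i\}$ such that*

$$
\#\{i:y_i>y\}=r,\qquad |y-\Phi_n(w)|+|\hat\omega(y)-w|\le d^{-1/2}.
$$

*Proof.* **Step 1. Deterministic identities.** Put

$$
t'=\frac{c_n}d\sum_{j\le d}\frac{x_j}{(w-x_j)^2},\qquad a'=\frac1d\sum_{j\le d}\frac1{(w-x_j)^2},\qquad b'=c_n^2w^2a'+1-c_n^2 .
$$

The summands decrease in $x_j$ for $x_j>w$, so $t'\le t$, $a'\le a$ and $b'\le b$. Direct calculation gives

$$
1+c_ng=1-t'+c_nwa'\ge\eta,\qquad \Phi_n'=(1-t')^2-a'b'\ge\eta^2 .
$$

**Step 2. A random characteristic.** Let $Y_\tau=\Theta+B_\tau$, where $B$ is a matrix of independent Brownian motions, so that $Y_1$ has the law of $Y$. Define

$$
G=\begin{pmatrix}u_\tau I_d&-Y_\tau\\-Y_\tau^\top&v_\tau I_N\end{pmatrix}^{-1},\qquad \dot u=\operatorname{tr}G_{22},\qquad \dot v=\operatorname{tr}G_{11}.
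$$

Start from $u_0=w\sqrt d/\lambda$ and $v_0=\lambda\sqrt N$. Here $\lambda=(b/a)^{1/4}$ is bounded above and away from zero.

Put $V=\frac12\operatorname{tr}G^2$ and $U=\operatorname{tr}G^4$. Inverting the $2\times2$ blocks at time zero gives $\|G\|\le Cd^{-1/2}$ and

$$
V_0=t'+\tfrac12(\lambda^2a'+\lambda^{-2}b')\le1-\eta,\qquad U_0\le C/d .
$$

Stop the process when $V$ reaches $2/\eta$. Until then $G$ is bounded, so the equations have a unique solution.

For a symmetric block matrix $A$, let $A^\circ$ be its off-diagonal block part. Every Schatten norm of $A^\circ$ is at most that of $A$. Set

$$
\mathcal S[A]=\operatorname{diag}\big((\operatorname{tr}A_{22})I_d,\ (\operatorname{tr}A_{11})I_N\big)+A^\circ,\qquad \mathcal B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
$$

Then $d\mathcal B\,A\,d\mathcal B=\mathcal S[A]\,d\tau$. In Itô's formula, the choice of $\dot u,\dot v$ cancels the diagonal blocks of $\mathcal S[G]$, leaving

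$$
dG=G\,d\mathcal B\,G+GG^\circ G\,d\tau .
$$

**Step 3. The process is not stopped.** The drift of $U$ is

$$
4\operatorname{tr}(G^5G^\circ)+4\operatorname{tr}(G^4\mathcal S[G^2])+2\operatorname{tr}(G^3\mathcal S[G^3])\le32VU .
$$

Here we used $|\operatorname{tr}(A\mathcal S[A'])|\le2\|A\|_1\|A'\|_1$, together with $\operatorname{tr}G^6\le2VU$ and $(\operatorname{tr}|G|^3)^2\le2VU$. By Gronwall's inequality, the stopped process satisfies $\mathbb EU_\tau\le C/d$ for $\tau\le1$.

The drift of $V$ is

$$
\operatorname{tr}(G^2)_{11}\,\operatorname{tr}(G^2)_{22}+\tfrac12\operatorname{tr}\big(G^2(G^2)^\circ\big)+\operatorname{tr}(G^3G^\circ)\le V^2+\tfrac32U .
$$

Its martingale part has quadratic variation rate at most $2\operatorname{tr}G^6\le4VU$. By Doob's inequality, uniformly up to the stopping time and time $1$,

$$
V_\tau\le1-\eta+O_{\mathbb P}(d^{-1/2})+\int_0^\tau V^2 .
$$

When the error term is at most $\eta/4$, comparison with $\dot V=V^2$ gives $V_\tau\le4/(3\eta)<2/\eta$. So, with probability tending to one, the process is not stopped before time $1$.

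**Step 4. The endpoint.** Each of $\operatorname{tr}G_{11}$ and $\operatorname{tr}G_{22}$ has drift at most $\sqrt{2VU}$ in absolute value and quadratic variation rate at most $2U$. Each therefore changes by $O_{\mathbb P}(d^{-1/2})$, uniformly in time. Hence

$$
v_1=v_0(1+c_ng)+O_{\mathbb P}(d^{-1/2}),\qquad u_1=u_0\Big(1+c_ng+\frac{N-d}{\nu w}\Big)+O_{\mathbb P}(d^{-1/2}).
$$

Both main terms are $O(\sqrt N)$. Thus

$$
y:=\frac{u_1v_1-(N-d)}\nu=\Phi_n(w)+O_{\mathbb P}(1/d).
$$

The trace of $G_{11}$ equals $v_0c_ng$ at time $0$ and $v_1c_n\hat g(y)$ at time $1$. It follows that $\hat g(y)=g/(1+c_ng)+O_{\mathbb P}(1/d)$. Substitution gives $\hat\omega(y)=w+O_{\mathbb P}(1/d)$.

Finally, $G^{-1}$ stays invertible, so its number of negative eigenvalues is constant. When $v>0$, a Schur complement shows that this number is $\#\{i:\sigma_i^2(Y_\tau)>uv\}$. It equals $r$ at time $0$, and $v_1>0$ with probability tending to one. ∎

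We now prove the theorem. By continuity, there are $\eta>0$ and rationals $0<w_-<w<w_+<s$ such that

$$
\Lambda(\cdot,s)\le1-\eta\quad\text{on }[w_-,w_+] \tag{14}
$$

for all large $n$ and all admissible ranks. The rest of the proof uses only (14) and the lower bound $s$ on the nonzero $x_j$.

**Step 1. Passing to limits.** Suppose the error probability stays bounded away from zero along some sequence of parameters. By Montel's theorem, pass to a subsequence on which $\Phi_n\to\Phi$ locally uniformly on $\mathbb C\setminus(\{0\}\cup[s,\infty))$. Then $\Phi'\ge\eta^2$ on $[w_-,w_+]$.

Place the observations on one probability space. Along a further subsequence, almost surely, the conclusion of Lemma 4 holds eventually at each rational point of $[w_-,w_+]$. With positive probability the algorithm also errs infinitely often. Fix such an outcome.

Pass to a subsequence of errors on which the empirical measure of the $y_i$ converges vaguely. Then $\hat\omega$ converges locally uniformly to a holomorphic function $\omega$ off the real line. It also converges near any real point that has a neighbourhood eventually free of the $y_i$.

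**Step 2. There is a correct solution.** Apply Lemma 4 at $w_-$ and $w_+$. Every compact subinterval of $(\Phi(w_-),\Phi(w_+))$ is eventually free of the $y_i$ and has exactly $r$ of them above it.

Lemma 4 at the interior rationals gives $\omega\circ\Phi=\mathrm{id}$ on $(w_-,w_+)$. By the intermediate value theorem, $\hat\omega=w$ has a solution tending to $\Phi(w)$. The criterion in Algorithm 1 is bounded at this solution, and hence also at $\hat y$.

Along a further subsequence, $\hat y$ therefore converges to a point $y_\infty$ with a neighbourhood eventually free of the $y_i$, and $\omega(y_\infty)=w$.

**Step 3. The selected solution is correct.** For $y\in\mathbb C^+$, write $N-d+\nu y=z^2$ with $z\in\mathbb C^+$. Then

$$
\nu\hat\omega(y)=\chi\cdot\Big(\chi-\frac{N-d}z\Big),\qquad \chi=z-\frac12\sum_i\Big(\frac1{z-\sigma_i(Y)}+\frac1{z+\sigma_i(Y)}\Big).
$$

Both factors lie in $\mathbb C^+$, so $\hat\omega(y)\notin[0,\infty)$. Since $\omega$ is nonconstant, Hurwitz's theorem gives the same for $\omega$.

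Thus $\Phi\circ\omega$ is holomorphic on the union of $\mathbb C^+$ and small discs about $\Phi(w)$ and $y_\infty$. It is the identity on a real interval about $\Phi(w)$, and hence on this whole connected set. Therefore $y_\infty=\Phi(\omega(y_\infty))=\Phi(w)$. By Step 2 the algorithm is eventually correct, a contradiction. ∎

### A.5 Proof of Theorem 3

If $s>s(c,\rho)$, then (14) holds on some interval for both ranks $r$ and $r+1$. The preceding proof shows that Algorithm 1 distinguishes them consistently.

Now let $s<s(c,\rho)$, and choose $\epsilon\in(0,1)$ with $s'=s/(1-\epsilon)<s(c,\rho)$. Let $\mathcal A_n$ be invariant events. We may assume that each of them and its complement has positive Lebesgue measure. With $\Gamma$ the standard normal distribution function and $W'$ an independent copy of $W$, define the invariant function

$$
f_n(A)=\Gamma^{-1}\Big(\mathbb P\big(\sqrt{1-\epsilon}\,A+\sqrt\epsilon\,W'\in\mathcal A_n\big)\Big).
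$$

By the Neyman–Pearson lemma for Gaussian shifts, $f_n$ is $\epsilon^{-1/2}$-Lipschitz in the Frobenius norm; see also [16]. The Gaussian Poincaré inequality then gives $\operatorname{sd}(f_n)\le\epsilon^{-1/2}$ for every $\Theta$.

For $i=0,1$, let $\Theta_i$ have $r+i$ values equal to $s'$ and the others zero. Move the extra value from $0$ to $s'$. Lemma 3 with $|I_2|=1$, extended by the density argument after (13), bounds the derivative of $\mathbb Ef_n$ along this path by $C\operatorname{sd}(f_n)$. Hence

$$
|\mathbb Ef_n(\Theta_1+W)-\mathbb Ef_n(\Theta_0+W)|\le C .
$$

By construction, $Q_{r+i}(\mathcal A_n)=\mathbb E\,\Gamma(f_n(\Theta_i+W))$. Since the variances are bounded, this tends to $0$ if and only if $\mathbb Ef_n(\Theta_i+W)\to-\infty$. That condition is the same for $i=0$ and $i=1$, which proves mutual contiguity. ∎
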